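\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

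\title{The Cost of Bayesian Inference under Input-Output Gradient Bounds:\\
Sharp exponents for posterior sampling\\ and goal-oriented experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based dimension reduction summarizes a nonlinear model by two diagnostic matrices, one for its input and one for its output. We determine how many model evaluations Bayesian inference requires when only such a summary is known. Let the prior and the noise be standard Gaussian, and let $K$ bound the common trace of the two matrices. We show that sampling the posterior for typical data, and estimating a goal-oriented expected information gain, take $\exp(K^{1/2+o(1)})$ evaluations in the worst case, uniformly over all dimensions. Importance sampling takes $\exp(\Theta(K))$. More generally, for prescribed diagnostic matrices we identify the optimal exponent, up to logarithms, as an explicit index of their spectra. It can be much smaller than the number of data-informed directions. A diagnostic that couples the two spaces can lower the cost further, from exponential to polynomial. Finally, two closely related tasks admit no square-root gain: inference from evaluations made before the data are seen, and goal-oriented sensor placement, both take $\exp(K^{1+o(1)})$ evaluations. All lower bounds allow derivatives of every order.
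\end{abstract}

\section{Introduction}

In many Bayesian inverse problems, the price of a computation is the number of times the forward model has to be run. Two effects drive this number up. The parameter is high-dimensional, so the model cannot be tabulated, and the data are informative, so the posterior occupies a tiny part of the prior. Importance sampling from the prior is insensitive to the first effect, but its sample size is exponential in the information carried by the data \cite{APSS,CD}. Nested Monte Carlo estimators of the expected information gain (EIG) \cite{Ryan} use it as their inner loop.

Gradient-based dimension reduction looks for structure that makes such problems cheaper. Active and likelihood-informed subspaces \cite{CDW,CMMSS,ZCLSM} retain the dominant eigenvectors of a second moment matrix of gradients. Data-free variants do so before the observations are available \cite{CZ}, and a second matrix reduces the data \cite{BMZ}. Chen, Arnaud, Baptista and Zahm \cite{CABZ} couple the two reductions. For a model $G\colon\R^d\to\R^m$ with square-integrable Jacobian, they bound the posterior error and the goal-oriented EIG through the matrices
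\[
H_X(V_s)=\E\big[\nabla G(X)^\top V_sV_s^\top\nabla G(X)\big],\qquad
H_Y(U_r)=\E\big[\nabla G(X)U_rU_r^\top\nabla G(X)^\top\big].
\]
They use these bounds to avoid both evaluating and optimizing the EIG. Further certified bounds on the EIG are given in \cite{DVZ}.

These results control the error of a reduced problem. They do not say what the diagnostics imply about the \emph{cost} of solving the original one. The number of eigenvalues above the noise level is customarily read as the effective dimension of the problem, which suggests a worst-case cost exponential in that number.

Existing complexity results rest on other information about the model. For smooth non-log-concave densities, the optimal number of queries is exponential in the ambient dimension \cite{HZ}. The optimal dimension-free cost of sampling a Gaussian tilted by a scalar Lipschitz function is studied in \cite{Tilt}. Polynomial bounds hold under local convexity and a good initialization \cite{NW}. Under the assumption of \cite{CABZ} alone, we know of no earlier dimension-free bound better than exponential in the trace of the diagnostics.

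\subsection{Contribution and Outline}

We take the prior and the noise to be standard Gaussian and assume $\E\|\nabla G(X)\|_F^2\le K$. Given an input subspace of dimension $r$ and an output subspace of dimension $s$, with complements $U_\perp$ and $V_\perp$, we sample the posterior to any fixed accuracy with $N$ evaluations of $G$, where
\[
\log N\lesssim\Big(1+r+s+\big(\E\|V_\perp^\top\nabla G(X)U_\perp\|_F^2\big)^{1/2}\Big)\log(2K).
\]
The discarded part of the Jacobian need not be small. It enters through a square root, and only through the block that is discarded on \emph{both} sides. The same bound holds for estimating the goal-oriented EIG of a design.

The square root is optimal for every shape of the spectra. If only bounds $A$ and $B$ on the two uncoupled diagnostic matrices are known, then the optimal $\log N$ is, up to logarithms, the smaller of $h(A)$ and $h(B)$, where
\[
h(A)\asymp\min_r\Big\{r+\Big(\sum_{i>r}a_i\Big)^{1/2}\Big\}
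\]
and $a_1\ge a_2\ge\cdots$ are the eigenvalues of $A$. The relevant truncation level is therefore not the noise level. It is the exponent $h$ itself.

The gain cannot be obtained offline. A method that makes all its evaluations before seeing the data needs $\exp(K^{1-o(1)})$ of them, and so does goal-oriented sensor placement. Thus the two computations avoided in \cite{CABZ}, evaluating the EIG and optimizing it, have different complexities. Table~\ref{tab} summarizes the dependence on $K$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Task & Optimal number of evaluations\\
\hline
Posterior sampling & $\exp(K^{1/2+o(1)})$\\
Goal-oriented EIG of one design & $\exp(K^{1/2+o(1)})$\\
Data-free posterior sampling & $\exp(K^{1+o(1)})$\\
Goal-oriented sensor placement & $\exp(K^{1+o(1)})$\\
\hline
\end{tabular}
\caption{Worst-case cost over all dimensions, at fixed accuracy and for a scalar goal.}\label{tab}
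\end{table}

Several tools come from earlier work. That a random subspace samples exponentially small sets, by hypercontractivity, is due to Klartag and Regev \cite{KR}. The Gaussian substitution we use appears in \cite{GKR}. Correcting a surrogate posterior with the true model is a standard idea \cite{CF}, and we fit the surrogate with the sampling density of \cite{CM}. Our lower bounds use random codes, random ball partitions \cite{CCGGP}, and a recursive form of the correlated sampling behind \cite{KORW,Raz}.

Section~\ref{sec:setting} defines the four tasks. Section~\ref{sec:main} presents the sampler and its optimality, and Section~\ref{sec:goal} treats experimental design and data-free methods. Proofs are collected in the appendices.

\section{Problem Setting and Objectives}\label{sec:setting}

Let $X\sim\gamma_d=\CN(0,I_d)$ and $Y=G(X)+\eta$, with independent noise $\eta\sim\CN(0,I_m)$. Any nondegenerate Gaussian prior and noise can be brought to this form by whitening. In particular, a noise level $\sigma$ is absorbed by replacing $G$ with $G/\sigma$. For $K\ge1$, let $\CG(K)$ be the class of continuously differentiable models, in all dimensions $d$ and $m$, such that
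\[
\E\|\nabla G(X)\|_F^2\le K.
\]
The left side is the trace of both $H_X=H_X(I_m)$ and $H_Y=H_Y(I_d)$. The Poincar\'e inequality gives $\E\|G(X)-\E G(X)\|^2\le K$. Matrices $U_r\in\R^{d\times r}$ and $V_s\in\R^{m\times s}$ have orthonormal columns, $U_\perp$ and $V_\perp$ complete them to orthonormal bases, and $r=0$ or $s=0$ is allowed. The letters $c,C$ denote positive universal constants.

An algorithm knows the dimensions and a class containing $G$. It may evaluate $G$ at adaptively and randomly chosen points, and its \emph{cost} $N$ is the maximal number of evaluations. All other operations are free, including sampling from an explicitly known density. Our upper bounds use values of $G$ only. In our lower bounds, an evaluation also returns all derivatives of $G$ at the point. We consider four tasks, with accuracy $\eps\in(0,1/2]$.

\paragraph{Posterior sampling}
The algorithm receives data $y$ and returns a point with law $\widehat\pi(\cdot\,|y)$. As in \cite{CABZ}, the error is averaged over the data. We measure it in total variation and require
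\begin{equation}
\E_Y\big[\TV\big(\widehat\pi(\cdot\,|Y),\pi_{X|Y}(\cdot\,|Y)\big)\big]\le\eps.\tag{T1}\label{T1}
\end{equation}
Equivalently, the output $\widehat X$ is such that the laws of $(\widehat X,Y)$ and $(X,Y)$ are within distance $\eps$.

\paragraph{Goal-oriented information gain}
A goal is a projection $\theta=U_0^\top X\in\R^{r_0}$, and a design is a matrix $V_\star$. Both $U_0$ and $V_\star$ have orthonormal columns. The goal-oriented EIG is the mutual information $\Phi(V_\star|U_0)=I(\theta;V_\star^\top Y)$. Given the goal and the design, the algorithm must return a number $\widehat\Phi$ with
\begin{equation}
\PP\big(|\widehat\Phi-\Phi(V_\star|U_0)|\le\eps\big)\ge2/3.\tag{T2}\label{T2}
\end{equation}

\paragraph{Data-free posterior sampling}
Offline reduced models and amortized inference methods no longer call $G$ once the data arrive. Their task is to
\begin{equation}
\text{achieve \eqref{T1} with all evaluations made before $y$ is received.}\tag{T3}\label{T3}
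\end{equation}

\paragraph{Goal-oriented sensor placement}
For $\tau\subseteq\{1,\dots,m\}$, let $V_\tau$ select the coordinates in $\tau$. Given the goal and a number of sensors, the algorithm must return a set $\widehat\tau$ of that size with
\begin{equation}
\PP\Big(\Phi(V_{\widehat\tau}|U_0)\ge\max_{|\tau|=|\widehat\tau|}\Phi(V_\tau|U_0)-\eps\Big)\ge2/3.\tag{T4}\label{T4}
\end{equation}
This is objective (O3) of \cite{CABZ}.

\section{Sampling with Coupled Input-Output Subspaces}\label{sec:main}

Three lemmas underlie the sampler. They are variants of known facts, and we prove them in Appendix~\ref{app:lemmas} in the form we need. The first bounds the sample size of importance resampling, in the spirit of \cite{CD}.

\begin{lemma}\label{lem:resample}
Let $\nu$ and $\pi=f\nu$ be probability measures with $f>0$. Draw $M$ independent points from $\nu$ and select one with probability proportional to $f$. For every $t$, the law of the selected point is within total variation distance $\pi(f>e^t)+e^t/M$ of $\pi$.
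\end{lemma}

The second is a tail version of the bound on the posterior error by the model error \cite{CABZ,CZ}. It allows $s$ outputs to be left without any surrogate.

\begin{lemma}\label{lem:ratio}
Let $u\sim\mu$ and $Y=g(u)+\eta$, where $g=(g_1,g_2)$ and $g_1$ takes values in $\R^s$. For a surrogate $\widetilde g$ of $g_2$, let
\[
\widetilde\pi(\mathrm{d}u|y)\propto\exp\big(-\tfrac12\|y_2-\widetilde g(u)\|^2\big)\mu(\mathrm{d}u),
\]
and let $f_y$ be the density of the true posterior with respect to $\widetilde\pi(\cdot\,|y)$. For any $\bar g_1\in\R^s$, $v\ge2$ and $\delta>0$, with probability at least $1-2\delta$,
\[
\log f_Y(u)\le\|g_2(u)-\widetilde g(u)\|^2+\frac s2\log v+\frac{\|g_1(u)-\bar g_1\|^2}{v}+2\log\frac1\delta.
\]
\end{lemma}

The third is a Gaussian second moment version of the sampling theorem of \cite{KR}. Let $\omega$ be the uniform probability measure on the sphere $S^{k-1}$.

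\begin{lemma}\label{lem:subspace}
Let $t\ge1$ and $k\ge t^2$, and let $g\colon\R^n\to[0,e^t]$ satisfy $\int g\dd\gamma_n\le1$. If $W\in\R^{n\times k}$ has independent standard Gaussian entries, then $\int g(Wz)\dd\omega(z)$ has mean $\int g\dd\gamma_n$ and variance at most $Ct^2/k$.
\end{lemma}

\subsection{Derivative-based Cost Bound}

For given $U_r$ and $V_s$, we assume a bound on the doubly discarded block of the Jacobian,
\begin{equation}\label{eq:residual}
\E\|V_\perp^\top\nabla G(X)U_\perp\|_F^2
=\Tr\big(V_\perp^\top H_Y(U_\perp)V_\perp\big)
=\Tr\big(U_\perp^\top H_X(V_\perp)U_\perp\big)\le K_\perp.
\end{equation}

\begin{algorithm}[h]
\caption{Posterior sampling with coupled input and output subspaces.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE data $y$; matrices $U_r,V_s$; integers $k,p,q,M_1,M_2$
\STATE Draw a standard Gaussian matrix $W\in\R^{(d-r)\times k}$. For $u=(x_r,z)\in\R^r\times S^{k-1}$, set $x_W(u)=U_rx_r+U_\perp Wz$. Give $u$ the prior $\mu=\gamma_r\otimes\omega$.
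\STATE From $M_1+1$ evaluations, fit $u\mapsto V_\perp^\top G(x_W(u))$ by a polynomial $\widetilde g$ of degree less than $q$ in $x_r$ and less than $p$ in $z$, using \eqref{eq:fit}.
\STATE Draw $u_1,\dots,u_{M_2}$ independently from $\widetilde\pi(\mathrm{d}u|y)\propto\exp(-\frac12\|V_\perp^\top y-\widetilde g(u)\|^2)\mu(\mathrm{d}u)$.
\STATE Return $x_W(u_i)$ with probability proportional to
$\exp\big(\frac12\|V_\perp^\top y-\widetilde g(u_i)\|^2-\frac12\|y-G(x_W(u_i))\|^2\big)$.
\end{algorithmic}
\end{algorithm}

Our first main result bounds the cost of Algorithm~\ref{alg}. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\ell=\log(2K/\eps)$. With parameters depending only on $K,K_\perp,r,s,\eps$, Algorithm~\ref{alg} solves \eqref{T1} for every $G\in\CG(K)$ satisfying \eqref{eq:residual}, at a cost
\[
\log N\le C\Big((1+r+s)\,\ell+\sqrt{K_\perp\ell/\eps}\Big).
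\]
In particular, with $r=s=0$, it solves \eqref{T1} on $\CG(K)$ with $\log N\le C\sqrt{K\ell/\eps}$.
\end{theorem}

The square root comes from a balance. After the random restriction, a surrogate of degree $p$ costs $\exp(O(p\ell))$ evaluations. Its squared error $K_\perp/p$ may be very large, but importance sampling removes it at a cost exponential in that error only.

\begin{remark}[Choice of the subspaces]
For fixed $V_s$, the left side of \eqref{eq:residual} is minimized by the dominant eigenvectors of $H_X(V_\perp)$. For fixed $U_r$, it is minimized by those of $H_Y(U_\perp)$. The alternating eigendecomposition of \cite{CABZ} therefore applies, once each diagnostic is evaluated at the \emph{complement} of the current subspace.
\end{remark}

\begin{remark}[Non-Gaussian priors]
A prior with $-\nabla^2\log\pi_X\succeq\rho I_d$ is the image of $\gamma_d$ under a $\rho^{-1/2}$-Lipschitz map $T$ \cite{Caf}. The proof only needs weak derivatives, so it applies to $G\circ T$. For $r=0$, Theorem~\ref{thm:upper} thus holds for such priors with $\max(1,K/\rho)$ and $K_\perp/\rho$ in place of $K$ and $K_\perp$.
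\end{remark}

\subsection{Optimality for Prescribed Diagnostic Matrices}

For positive semidefinite $A\in\R^{d\times d}$ and $B\in\R^{m\times m}$, let $\CG(A,B)$ be the class of models with $H_X\preceq A$ and $H_Y\preceq B$.

\begin{definition}[Critical index]
If $A$ has eigenvalues $a_1\ge a_2\ge\cdots$, its critical index is
\[
h(A)=\max\Big\{t\ge0:\ \sum_i\min(a_i,t)\ge t^2\Big\}.
\]
\end{definition}

By continuity, $\sum_i\min(a_i,h(A))=h(A)^2$. Hence at most $h(A)$ eigenvalues exceed $h(A)$, and the others sum to at most $h(A)^2$. Moreover $h(A)^2\le rh(A)+\sum_{i>r}a_i$ for every $r$. Together these give
\begin{equation}\label{eq:h}
h(A)\le\min_r\Big\{r+\Big(\sum_{i>r}a_i\Big)^{1/2}\Big\}\le2h(A).
\end{equation}

\begin{theorem}\label{thm:spectra}
Let $h=\min(h(A),h(B))$ and $K=\max(1,\min(\Tr A,\Tr B))$.
\begin{enumerate}
\item Task \eqref{T1} can be solved on $\CG(A,B)$ with $\log N\le C\eps^{-1/2}(1+h)\log(2K/\eps)$.
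\item If $h\ge C\log(2m)$, every algorithm solving \eqref{T1} on $\CG(A,B)$ with $\eps=1/2$ has $\log N\ge ch$.
\end{enumerate}
\end{theorem}

The first part follows from Theorem~\ref{thm:upper} and \eqref{eq:h}, using the dominant eigenvectors of $A$ with $s=0$, or those of $B$ with $r=0$. The second is proved in Appendix~\ref{app:lower}. Its hypothesis only excludes cases in which $e^{ch}$ is polynomial in $m$.

\begin{remark}[Algebraic decay]
Let both matrices have eigenvalues $\sigma^{-2}i^{-2\alpha}$ with $\alpha>1/2$, and let $d=m\ge\sigma^{-1/\alpha}$ be at most polynomial in $1/\sigma$. About $\sigma^{-1/\alpha}$ directions are informed by the data, whereas $h\asymp\sigma^{-2/(2\alpha+1)}$. For $\alpha=1$, the optimal exponent is $\sigma^{-2/3}$ up to a logarithm, and not $\sigma^{-1}$.
\end{remark}

\begin{remark}[Exponential gain from coupling]
The $L^2$ bound of \cite{CABZ} lies between the maximum and the sum of the two one-sided tails, so coupling improves it by at most a factor of two. For the cost, the gain is unbounded. Let $P_j$ be the orthonormal Hermite polynomials and
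\[
G(x)=\sqrt n\,\Big(P_1(x_1),\ \frac{P_2(x_1)}{\sqrt2},\ \dots,\ \frac{P_n(x_1)}{\sqrt n},\ \frac12\sum_{i=2}^{n+1}x_i^2\Big).
\]
Here $K=2n^2$, and both $H_X$ and $H_Y$ have a block $nI_n$. Knowing these two matrices leaves a worst-case cost of at least $e^{cn}$. Yet \eqref{eq:residual} holds with $r=s=1$ and $K_\perp=0$. With this coupled information, the cost is polynomial in $n$.
\end{remark}

\section{Application to Goal-oriented Design and Data-free Inference}\label{sec:goal}

Throughout this section, $\ell_0=\log(2r_0K/\eps)$.

\subsection{Evaluating the Goal-Oriented Information Gain}

The goal can be quantized at little loss of information, and its posterior entropy can then be estimated from posterior samples. This transfers Theorem~\ref{thm:upper} to the exact nonlinear EIG. Part 1 below is proved in Appendix~\ref{app:eig}, and part 2 in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:eig}
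\leavevmode
\begin{enumerate}
\item For every goal and design, \eqref{T2} can be solved on the models in $\CG(K)$ satisfying \eqref{eq:residual} with
\[
\log N\le C\Big(r_0+r+s+\sqrt{r_0K_\perp/\eps}\Big)\ell_0.
\]
\item Let $h=\min(h(A),h(B))$ and assume $a_1\ge h\ge C\log(2m)$. Let $U_0$ be a leading eigenvector of $A$ and $V_\star=I_m$. Every algorithm solving \eqref{T2} on $\CG(A,B)$ with $\eps=1/10$ has $\log N\ge ch$.
\end{enumerate}
\end{theorem}

\subsection{Data-free Inference and Sensor Placement}

The last evaluations of Algorithm~\ref{alg} depend on the data, and in Theorem~\ref{thm:eig} they depend on the design. One may hope to replace them by a single offline sample of similar size. The next theorem, proved in Appendix~\ref{app:offline}, rules this out.

\begin{theorem}\label{thm:offline}
\leavevmode
\begin{enumerate}
\item On $\CG(K)$, prior sampling solves \eqref{T3} with $\log N\le CK/\eps$, and \eqref{T4} with $\log N\le Cr_0\ell_0K/\eps$.
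\item As $K\to\infty$, every algorithm on $\CG(K)$ that solves \eqref{T3} with $\eps=1/4$, or \eqref{T4} with $r_0=1$ and $\eps=1/10$, has $\log N\ge K^{1-o(1)}$. For \eqref{T3}, this holds already with $d,m\le K$.
\end{enumerate}
\end{theorem}

The obstacle is a model whose data identify one of $e^{n}$ regions of the parameter space, up to a short list, with an unrelated behavior of the goal in each region. Sending the name of the region in one piece, as in Appendix~\ref{app:lower}, has $K$ of order $n^2$. We send it in stages along a tree, which achieves $K=n^{1+o(1)}$.

For $h=\lfloor\sqrt K\rfloor$ and $A=B=hI_h$, the critical index is $h$ and $\CG(A,B)\subseteq\CG(K)$. The four theorems therefore give Table~\ref{tab}.

\begin{corollary}
Fix $\eps\in(0,1/10]$ and $r_0=1$. As $K\to\infty$, the optimal cost on $\CG(K)$ is $\exp(K^{1/2+o(1)})$ for \eqref{T1} and \eqref{T2}, and $\exp(K^{1+o(1)})$ for \eqref{T3} and \eqref{T4}.
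\end{corollary}

\section{Conclusions}

We have determined, up to logarithms in the exponent, the cost of Bayesian inference that the two gradient diagnostics can guarantee. It is governed by the critical index of their spectra, and a coupled diagnostic can lower it exponentially. In terms of the trace alone, data-dependent evaluations achieve the square root of the best data-free exponent.

The results have limits, which suggest further questions. First, we count model evaluations only, and we do not claim that the surrogate posterior can be sampled with few arithmetic operations. Second, a factor $\sqrt{\log K}$ separates our bounds on $\log N$ for \eqref{T1} on $\CG(K)$. Third, our lower bound for \eqref{T4} uses exponentially many candidate and selected sensors, and the case of polynomially many remains open. Finally, all lower bounds are worst-case statements. They show that a better guarantee must use more about the model than bounds on $H_X$ and $H_Y$.

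\appendix

\section{Proofs of Lemmas \ref{lem:resample}--\ref{lem:subspace}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:resample}}
By symmetry and Jensen's inequality, the law $\widehat\pi$ of the selected point satisfies
\[
\frac{\mathrm{d}\widehat\pi}{\mathrm{d}\pi}(u)=\E\Big[\frac{M}{f(u)+f(u_2)+\dots+f(u_M)}\Big]\ge\frac{M}{f(u)+M}.
\]
Hence $\TV(\widehat\pi,\pi)\le\int f/(f+M)\dd\pi\le\pi(f>e^t)+e^t/M$. \qed

\subsection{Proof of Lemma \ref{lem:ratio}}
Let $p(y|u)$ be the true likelihood, and let $q(y|u)$ be the density of $\CN(\bar g_1,vI_s)\otimes\CN(\widetilde g(u),I)$. Write $p(y)$ and $q(y)$ for their averages under $\mu$. The posterior for the likelihood $q$ is $\widetilde\pi$, so
\[
f_y(u)=\frac{p(y|u)}{q(y|u)}\,\frac{q(y)}{p(y)}.
\]
Put $R=g_2(u)-\widetilde g(u)$. Since $v\ge2$,
\begin{align*}
\log\frac{p(Y|u)}{q(Y|u)}
&=\eta_2^\top R+\frac{\|R\|^2}2+\frac s2\log v+\frac{\|g_1(u)-\bar g_1+\eta_1\|^2}{2v}-\frac{\|\eta_1\|^2}2\\
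&\le\Big(\eta_2^\top R-\frac{\|R\|^2}2\Big)+\|R\|^2+\frac s2\log v+\frac{\|g_1(u)-\bar g_1\|^2}{v}.
\end{align*}
The variables $\exp(\eta_2^\top R-\|R\|^2/2)$ and $q(Y)/p(Y)$ have mean one. Each therefore exceeds $1/\delta$ with probability at most $\delta$. \qed

\subsection{Proof of Lemma \ref{lem:subspace}}
For unit vectors $z,z'$, the vectors $Wz$ and $Wz'$ are standard Gaussian with correlation $\rho=z^\top z'$. This gives the mean. Let $g=\sum_jg_j$ be the decomposition by Hermite degree. For independent $z,z'\sim\omega$, the law of $\rho$ is symmetric, so the variance equals $\E\,\phi(|\rho|)$, where
\[
\phi(a)=\sum_{j\ge2,\ j\text{ even}}a^j\|g_j\|_{L^2}^2.
\]
Gaussian hypercontractivity \cite{BGL} states that $\sum_ja^j\|g_j\|_{L^2}^2\le\|g\|_{L^{1+a}}^2$ for $a\in[0,1]$. Since $\int g^{1+a}\dd\gamma_n\le e^{at}$, we get $\phi(a)\le e^{2at}$. The ratio $\phi(a)/a^2$ is nondecreasing, so $\phi(a)\le e^2t^2a^2$ for $a\le1/t$. Thus $\phi(a)\le e^2t^2a^2e^{2at}$ on all of $[0,1]$. The even moments of $\rho$ are at most those of $\CN(0,1/k)$, and the Cauchy--Schwarz inequality gives
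\[
\E\big[\rho^2e^{2t|\rho|}\big]\le\frac{\sqrt3}{k}\big(2e^{8t^2/k}\big)^{1/2}\le\frac Ck.
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Set $\delta=\eps/9$ and $t=3K/\delta$. Let $u=(X_r,Z)\sim\mu$ be independent of $W$, and define auxiliary data $Y^W=G(x_W(u))+\eta$. Since $Wz$ is standard Gaussian for every unit vector $z$, the pair $(x_W(u),Y^W)$ has the law of $(X,Y)$.

\paragraph{Step 1: the auxiliary data are almost independent of $W$}
Write $x=(x_r,x_\perp)$ and $f_{x_r,y}(x_\perp)=p(y|x)/p(y|x_r)$, a density with respect to $\gamma_{d-r}$. Apply Lemma~\ref{lem:ratio} conditionally on $X_r$, with $s=0$ and the constant surrogate $\E G(X)$. We have $\|G(X)-\E G(X)\|^2\le K/\delta$ with probability at least $1-\delta$, and $K/\delta+2\log(1/\delta)\le t$. Hence
\begin{equation}\label{eq:tail}
\E\int f_{X_r,Y}\,\mathbf 1\{f_{X_r,Y}>e^t\}\dd\gamma_{d-r}=\PP\big(f_{X_r,Y}(X_\perp)>e^t\big)\le3\delta.
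\end{equation}
Let $(X_r,Y)$ be independent of $W$. The law of $(W,X_r,Y^W)$ has density $\int f_{x_r,y}(Wz)\dd\omega(z)$ with respect to that of $(W,X_r,Y)$. Split $f_{x_r,y}$ according to whether it exceeds $e^t$, and apply Lemma~\ref{lem:subspace} to the bounded part. This gives
\begin{equation}\label{eq:planted}
\TV\big((W,Y^W),(W,Y)\big)\le\frac12\,\E\Big|\int f_{X_r,Y}(Wz)\dd\omega(z)-1\Big|\le\frac{Ct}{\sqrt k}+3\delta\le4\delta
\end{equation}
for $k=\lceil C't^2/\delta^2\rceil$ with $C'$ large enough.

\paragraph{Step 2: the surrogate}
Let $q=\lceil K/\delta\rceil$ and $p=1+\lfloor\sqrt{K_\perp/(\eps\ell)}\rfloor$. Let $\mathcal P\subset L^2(\mu)$ consist of the polynomials of degree less than $q$ in $x_r$ and less than $p$ in $z$. Its dimension is $D\le q^r(k+1)^p$. Write $\Pi$ for the componentwise orthogonal projection onto $\mathcal P$, and $g(u)=V_\perp^\top G(x_W(u))$.

Decompose $V_\perp^\top G=\sum_{i,j}G_{ij}$ by Hermite degree $i$ in $x_r$ and $j$ in $x_\perp$. The gradient bounds say that $\sum i\|G_{ij}\|_{L^2}^2\le K$ and $\sum j\|G_{ij}\|_{L^2}^2\le K_\perp$. Keeping the terms with $i<q$ and $j<p$ thus leaves a squared error of at most $\delta+K_\perp/p$. The composition of this truncation with $x_W$ has components in $\mathcal P$, and $x_W(u)\sim\gamma_d$. Therefore
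\[
\E\|g-\Pi g\|_{L^2(\mu)}^2\le\delta+K_\perp/p.
\]

Let $\psi_1=1,\psi_2,\dots,\psi_D$ be an orthonormal basis of $\mathcal P$, and let $\kappa=D^{-1}\sum_j\psi_j^2$. Draw $M_1=\lceil2KD/\delta\rceil$ independent points $u'_i$ from $\kappa\mu$, and let $g_0=V_\perp^\top G(X_0)$ for an independent prior sample $X_0$. Define
\begin{equation}\label{eq:fit}
\widetilde g=g_0+\sum_{j=1}^D\psi_j\cdot\frac1{M_1}\sum_{i=1}^{M_1}\frac{\psi_j(u'_i)}{\kappa(u'_i)}\big(g(u'_i)-g_0\big).
\end{equation}
Given $W$ and $X_0$, this estimator has mean $\Pi g$ and mean squared deviation at most $(D/M_1)\|g-g_0\|_{L^2(\mu)}^2$. Since $\E\|g-g_0\|_{L^2(\mu)}^2\le2K$, orthogonality gives
\begin{equation}\label{eq:surrogate}
\E\|g-\widetilde g\|_{L^2(\mu)}^2\le K_\perp/p+2\delta.
\end{equation}

\paragraph{Step 3: the correction}
Suppose first that the algorithm is given $Y^W$. Condition on $(W,\widetilde g)$ and apply Lemma~\ref{lem:ratio} with $g_1=V_s^\top G\circ x_W$, $g_2=g$, $\bar g_1=V_s^\top\E G(X)$ and $v=K/\delta$. Then use Markov's inequality twice, with \eqref{eq:surrogate} and with $\E\|g_1(u)-\bar g_1\|^2\le K$. With overall probability at least $1-4\delta$, the logarithm of the posterior ratio at $(u,Y^W)$ is at most
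\[
t'=\frac{K_\perp}{p\delta}+3+\frac s2\log\frac K\delta+2\log\frac1\delta.
\]
The weights in the last line of Algorithm~\ref{alg} are proportional to this ratio. Take $M_2=\lceil e^{t'}/\delta\rceil$. By Lemma~\ref{lem:resample}, the law of the selected point is on average within $5\delta$ of the law of $u$ given $(W,\widetilde g,Y^W)$. So $(\widehat X,Y^W)$ is within $5\delta$ of $(x_W(u),Y^W)$, which has the law of $(X,Y)$.

The algorithm is a Markov kernel applied to $(W,y)$. By \eqref{eq:planted}, its error on the actual data is at most $5\delta+4\delta=\eps$. Finally, $\log q$ and $\log(k+1)$ are at most $C\ell$, so
\[
\log(1+M_1+M_2)\le C\Big((r+s+p)\ell+\frac{K_\perp}{p\eps}\Big).
\]
The choice of $p$ gives the stated bound. \qed

\section{Lower Bounds in Theorems \ref{thm:spectra} and \ref{thm:eig}}\label{app:lower}

We partition most of a Gaussian space into exponentially small cells and attach a random codeword to each. A change of variables then fits the model to the prescribed input matrix.

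\subsection{A Partition with Small Gradients}

\begin{lemma}\label{lem:foam}
There is a constant $C_0\ge1$ such that, for all large $n$, there exist at most $e^{5n}$ smooth functions $\chi_\lambda\colon\R^n\to[0,1]$ with disjoint compact supports $S_\lambda$, and sets $D_\lambda\subseteq\{\chi_\lambda=1\}$, satisfying:
\begin{enumerate}
\item $\gamma_n(\bigcup_\lambda D_\lambda)\ge0.99$;
\item $S_\lambda$ lies in a ball of radius $\sqrt n/20$ with some center $p_\lambda$, and $\gamma_n(S_\lambda)\le e^{-n}$;
\item $\|\nabla\chi_\lambda\|^2\le C_0n$ everywhere, and $\sum_\lambda\int(\partial_j\chi_\lambda)^2\dd\gamma_n\le C_0$ for each $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bounding the density by its maximum shows that any ball of radius $\sqrt n/5$ has Gaussian measure at most $(e/25)^{n/2}\le e^{-n}$. Let $R=\sqrt n/20$ and $\rho=R/(400n)$. Take a Poisson process $(p_\lambda,t_\lambda)$ of unit intensity on $\R^n\times(0,\infty)$, and set
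\[
D_\lambda=\{z:\ \|z-p_\lambda\|\le R-\rho,\ \ \|z-p_{\lambda'}\|>R+\rho\text{ whenever }t_{\lambda'}<t_\lambda\}.
\]
These sets are at mutual distance at least $2\rho$. The earliest point within distance $R+\rho$ of a fixed $z$ is uniform in that ball. So $z$ is covered with probability $(\frac{R-\rho}{R+\rho})^n\ge0.995$.

Let $\chi_\lambda$ be the convolution of $\min\{1,(2-4\operatorname{dist}(\cdot,D_\lambda)/\rho)_+\}$ with a smooth radial probability density supported in a ball of radius $\rho/4$. It equals one on $D_\lambda$, is supported within distance $3\rho/4$ of $D_\lambda$, and has Lipschitz constant $4/\rho\le C\sqrt n$. The supports are therefore disjoint and satisfy property 2.

The law of $\chi=\sum_\lambda\chi_\lambda$ is invariant under rigid motions. Hence $\E(\partial_j\chi(z))^2=\E\|\nabla\chi(z)\|^2/n\le C$. Both $(\partial_j\chi(z))^2$ and the indicator that $z$ is covered depend only on the Poisson points within distance $2R$ of $z$. Two independent Gaussian vectors are within distance $4R$ with probability at most $e^{-n}$. The $\gamma_n$-integrals of these $n+1$ fields thus have variance at most $Cn^2e^{-n}$. With probability tending to one, all of them are within $0.001$ of their means.

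Keep only the indices with $\|p_\lambda\|\le3\sqrt n$ and $t_\lambda\le n/v_R$, where $v_R$ is the volume of a ball of radius $R$. Their expected number is $n60^n=o(e^{5n})$. A point with $\|z\|\le2\sqrt n$ lies in a discarded $D_\lambda$ with probability at most $e^{-n}$, so the expected discarded measure tends to zero. By Markov's inequality, some realization has all the stated properties.
\end{proof}

\subsection{Fitting the Input Matrix}

\begin{lemma}\label{lem:flatten}
Let $12\le h\le h(A)$ and $n\le h/16$. There is a smooth map $\zeta\colon\R^d\to\R^n$ such that $Z=\zeta(X)\sim\gamma_n$ and the following holds. If $\E\|\partial_jF(Z)\|^2\le h/7$ for all $j$, then $G=F\circ\zeta$ satisfies
\[
H_X\preceq A,\qquad H_Y\preceq8\sum_j\E\big[\partial_jF(Z)\,\partial_jF(Z)^\top\big].
\]
If $a_1\ge h$, one can take $\zeta_1$ to be the coordinate along a leading eigenvector of $A$.
\end{lemma}

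\begin{proof}
Work in an eigenbasis of $A$. By concavity, $\sum_i\min(a_i,h)\ge h^2$. For $i\ge1$ with $3i+1\le d$, give the triple of coordinates $(3i-1,3i,3i+1)$ the weight $b_i=\min(a_{3i+1},h)$. Then $\sum_ib_i\ge(h^2-3h)/3\ge h^2/4$. We can therefore greedily form $n$ disjoint groups $I_1,\dots,I_n$ of triples, each of total weight in $[h,2h]$.

Let $(x,x',x'')$ be the coordinates of triple $i$, let $\vartheta=2\pi\gamma_1((-\infty,x''])$, and put
\[
g_i=x\cos\vartheta+x'\sin\vartheta,\qquad g_i'=-x\sin\vartheta+x'\cos\vartheta.
\]
The vector $(g_i,g_i',x'')$ is standard Gaussian and $\vartheta$ is uniform on $(0,2\pi)$. Thus
\[
\nabla g_i=\big(\cos\vartheta,\ \sin\vartheta,\ g_i'\,\mathrm{d}\vartheta/\mathrm{d}x''\big)
\]
is centered and independent of $g_i$. Since $|\mathrm{d}\vartheta/\mathrm{d}x''|^2\le2\pi$, its covariance is at most $7I_3$ and has trace at most $8$.

Define $\zeta_j=\sum_{i\in I_j}w_ig_i$, where $w_i^2=b_i/\sum_{i'\in I_j}b_{i'}\le b_i/h$. If $a_1\ge h$, replace $\zeta_1$ by $x_1$. Then $Z\sim\gamma_n$. The vectors $\nabla g_i$ are centered, mutually independent, and independent of $Z$. So $H_X$ is block diagonal, and the block of a triple $i\in I_j$ is at most $7w_i^2\,\E\|\partial_jF\|^2I_3\preceq b_iI_3$. Its first diagonal entry is zero, or at most $h/7\le a_1$ when $\zeta_1=x_1$. This proves $H_X\preceq A$. The $\zeta_j$ depend on disjoint sets of coordinates, so $H_Y=\sum_j\E\|\nabla\zeta_j\|^2\,\E[\partial_jF\,\partial_jF^\top]$, with $\E\|\nabla\zeta_j\|^2\le8$.
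\end{proof}

\subsection{Two Random Models}

Let $n=\lfloor h/(800C_0)\rfloor$. By hypothesis, $n$ exceeds a large multiple of $\log(2m)$. Since $h\le h(B)$, we can truncate the eigenvalues of $B/h$ at one and scale down to obtain a matrix $\Sigma_0\succeq0$ with $\Sigma_0\preceq I_m$, $\Sigma_0\preceq B/h$ and $\Tr\Sigma_0=h$. Put $\Sigma=\Sigma_0/(16C_0)$, so that $\Tr\Sigma\ge50n$.

Take the partition of Lemma~\ref{lem:foam} and apply a uniformly random permutation of the coordinates to it. Let $\xi_i=\Sigma^{1/2}\bar\xi_i$, with independent $\bar\xi_i\sim\CN(0,I_m)$, and define
\[
F(z)=\sum_\lambda\chi_\lambda(z)\,\xi_{L(\lambda)},\qquad G=F\circ\zeta.
\]
In the \emph{injective} model, the labels $L(\lambda)$ are distinct. In the \emph{lossy} model, they are independent and uniform on $\{1,\dots,M\}$, where $M=\lceil e^{n/100}\rceil$. An evaluation at $x$, with all derivatives, involves only the codeword of the cell $S_\lambda$ containing $\zeta(x)$, if there is one.

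We claim that both models belong to $\CG(A,B)$ with probability at least $0.99$. Let $\alpha_{\lambda j}=\int(\partial_j\chi_\lambda)^2\dd\gamma_n$. Then $\alpha_{\lambda j}\le C_0ne^{-n}$ and $\sum_\lambda\alpha_{\lambda j}\le C_0$, so
\begin{align*}
\E\Big\|\sum_\lambda\alpha_{\lambda j}\big(\bar\xi_{L(\lambda)}\bar\xi_{L(\lambda)}^\top-I_m\big)\Big\|_F^2
&=m(m+1)\,\E\sum_{\lambda,\lambda'}\alpha_{\lambda j}\alpha_{\lambda'j}\mathbf 1\{L(\lambda)=L(\lambda')\}\\
&\le m(m+1)C_0^2\big(ne^{-n}+1/M\big).
\end{align*}
With probability at least $0.99$, these $n$ matrices all have norm at most $C_0$. In that case $\int\partial_jF\,\partial_jF^\top\dd\gamma_n\preceq2C_0\Sigma=\Sigma_0/8$ for every $j$. Lemma~\ref{lem:flatten} gives $H_X\preceq A$ and $H_Y\preceq n\Sigma_0\preceq B$, as claimed.

In the injective model, let $\widehat\lambda(y)$ be the cell whose codeword is nearest to $y$. Given $Z\in D_\lambda$, a union bound shows that $\widehat\lambda(Y)\ne\lambda$ with probability at most
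\[
e^{5n}\,\E e^{-\|\xi_1-\xi_2\|^2/8}=e^{5n}\det(I_m+\Sigma/2)^{-1/2}\le e^{5n-\Tr\Sigma/8}\le e^{-n}.
\]
Averaging over the model, the parameter and the noise, we obtain
\begin{equation}\label{eq:decode}
\PP\big(Z\in D_{\widehat\lambda(Y)}\big)\ge0.98.
\end{equation}

\subsection{Proof of Theorem \ref{thm:spectra}, Part 2}

Run a sampler of accuracy $1/2$ on the injective model. By \eqref{eq:decode}, $\zeta(\widehat X)\in D_{\widehat\lambda(Y)}$ with probability at least $0.98-0.5-0.01$. Hence $Z$ and $\zeta(\widehat X)$ lie in the same $D_\lambda$ with probability at least $0.45$.

Count the output as one more evaluation. Consider a reference run on the data $\xi^*+\eta$, where $\xi^*\sim\CN(0,\Sigma)$ is independent of the codewords. This run is independent of $Z$. If $Z\in D_\lambda$, overwriting the codeword of cell $\lambda$ by $\xi^*$ produces a run with the true conditional law. The two runs coincide until the first evaluation in $S_\lambda$. The reference run visits at most $N+1$ cells, each of measure at most $e^{-n}$. Therefore $0.45\le(N+1)e^{-n}$. \qed

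\subsection{Proof of Theorem \ref{thm:eig}, Part 2}

Here $\theta=Z_1$ and $\Phi=I(Z_1;Y)$, computed for a fixed model. The random permutation makes the coordinates of $Z$ exchangeable after averaging over the model.

In the injective model, set $\widehat Z=p_{\widehat\lambda(Y)}$. On the event in \eqref{eq:decode} we have $\|Z-\widehat Z\|^2\le n/400$, so at most $n/25$ coordinates differ by more than $1/4$. Thus $\PP(|Z_1-\widehat Z_1|>1/4)\le0.06$. With probability at least $0.85$ over the model, the event $|Z_1-\widehat Z_1|\le1/4$ has conditional probability at least $0.6$. If $Z_1$ and $Y$ were independent, its probability would be at most $0.2$. For such a model, Pinsker's inequality gives $\Phi\ge0.32$.

In the lossy model, the label of the cell containing $Z$ takes at most $M+1$ values, counting the case of no cell. Given this label, $F(Z)$ lies on the segment from $0$ to the corresponding codeword. The $Z_j$ are independent, so
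\[
n\,\E\Phi=\E\sum_jI(Z_j;Y)\le\E\,I(Z;Y)\le\log(M+1)+\tfrac12\log(1+\Tr\Sigma)\le0.011\,n
\]
for large $n$. Thus $\Phi\le0.11$ with probability at least $0.9$.

An algorithm solving \eqref{T2} therefore returns $\widehat\Phi>0.215$ with probability at least $\frac23\cdot0.84=0.56$ in the injective model. In the lossy model, it does so with probability at most $1-\frac23\cdot0.89<0.41$. But the two runs can be coupled to agree unless two visited cells receive the same label in the lossy model. This has probability at most $N^2/(2M)$. Hence $N^2\ge0.3M$. \qed

\section{Proof of Theorem \ref{thm:eig}, Part 1}\label{app:eig}

We write $\Ent$ for Shannon entropy. We use the Gaussian channel bound $I(u;g(u)+\eta)\le\frac12\Tr\Cov(g(u))$, also conditionally.

\begin{lemma}\label{lem:quantize}
There are a map $Q$ from $\R^{r_0}$ to a finite set $\CA$ with $\log|\CA|\le Cr_0\ell_0$, and a number $\delta_0=c\eps/(r_0\ell_0)$, such that:
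\begin{enumerate}
\item for every $G\in\CG(K)$ and every design, $0\le\Phi(V_\star|U_0)-I(Q(\theta);V_\star^\top Y)\le\eps$;
\item if two laws of a pair $(a,y)$ with $a\in\CA$ are within total variation distance $\delta_0$, then their conditional entropies $\Ent(a|y)$ differ by at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=\sqrt{\eps/K}$ and $J=\lfloor\theta/\Delta\rfloor\in\mathbb Z^{r_0}$. On each grid interval, the conditional density $p$ of a coordinate $\theta_i$ is monotone. Say it decreases from the endpoint $x_0$. Then $\PP(\theta_i\ge x)\le\Delta p(x)$, and
\[
\Var f(\theta_i)\le\E\big(f(\theta_i)-f(x_0)\big)^2\le\Delta\int_{x_0}^{x_0+\Delta}f'(x)^2\,\PP(\theta_i\ge x)\dd x\le\Delta^2\,\E f'(\theta_i)^2.
\]
This Poincar\'e inequality tensorizes to each grid cube. Let $X'$ be the component of $X$ orthogonal to the goal. It is independent of $\theta$, so
\[
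I(\theta;V_\star^\top Y|J)\le I(\theta;Y|J,X')\le\tfrac12\,\E\Tr\Cov(G(X)|J,X')\le\Delta^2K/2=\eps/2.
\]
Let $Q(\theta)$ be $J$ with each coordinate clipped to $[-L,L]$, where $L=\lceil64r_0^2/(\eps\Delta)^2\rceil$. The excess $(|J_i|-L)_+$ has mean $\bar e\le\E J_i^2/L\le4/(\Delta^2L)$. Its entropy is at most that of a geometric variable with the same mean, which is $\log(1+\bar e)+\bar e\log(1+1/\bar e)\le2\sqrt{\bar e}$. Hence $\Ent(J|Q(\theta))\le\eps/2$, and the chain rule proves part 1.

For part 2, couple the two pairs so that they agree on an event $E$ of probability at least $1-\delta_0$. Conditioning also on $\mathbf 1_E$ lowers each entropy by at most $\delta_0\log(e/\delta_0)$. After this, the contributions of $E$ are equal, and those of its complement lie in $[0,\delta_0\log|\CA|]$. The difference is at most $\delta_0\log(e|\CA|/\delta_0)$, which is at most $\eps$ for small $c$.
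\end{proof}

The model $V_\star^\top G$ belongs to $\CG(K)$. It satisfies \eqref{eq:residual} with the same $U_r$ and $K_\perp$, taking the range of $V_\star^\top V_s$ as output subspace. Indeed, $V_\star$ maps the complement of that range isometrically into the span of $V_\perp$. Apply Theorem~\ref{thm:upper} to this model with accuracy $\delta_0$, and let $\widehat\theta=U_0^\top\widehat X$. By Lemma~\ref{lem:quantize},
\[
\big|\Phi(V_\star|U_0)-\Ent(Q(\theta))+\Ent(Q(\widehat\theta)\,|\,V_\star^\top Y)\big|\le2\eps.
\]
The first entropy is known. To estimate the second, simulate $Y$ with one evaluation, run the sampler $n_1=\lceil|\CA|/\eps\rceil$ times independently on $V_\star^\top Y$, and compute the empirical entropy of $Q(\widehat\theta)$. Its bias is the expected Kullback--Leibler divergence of the empirical law from the true one. This is at most the expected $\chi^2$-divergence, hence at most $|\CA|/n_1\le\eps$.

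Average over $\lceil\log^2|\CA|/\eps^2\rceil$ independent repetitions. By Chebyshev's inequality, the total error is at most $4\eps$ with probability at least $3/4$. The logarithm of the number of sampler runs is at most $Cr_0\ell_0$, and each run has
\[
\log N\le C\Big((1+r+s)\ell_0+\sqrt{K_\perp\ell_0/\delta_0}\Big).
\]
Replacing $\eps$ by $\eps/4$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}

\subsection{Upper Bounds}

Let $f_y(x)=p(y|x)/p(y)$ and $t=3K/\delta$. The proof of \eqref{eq:tail} with $r=0$ gives $\PP(f_Y(X)>e^t)\le3\delta$ for any $\delta\in(0,1)$. By Lemma~\ref{lem:resample}, resampling from $\lceil e^t/\delta\rceil$ prior points has error at most $4\delta$. This solves \eqref{T3} with $\delta=\eps/4$.

For \eqref{T4}, take $Q$ and $\delta_0$ from Lemma~\ref{lem:quantize}, and let $\delta=\delta_0/12$. Let $P$ be the law of $(Q(\theta),Y)$. Let $\widehat P$ be the same law with the prior replaced by the empirical measure of $M$ prior samples $X^{(i)}$. Its density at $(a,y)$ is
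\[
p(y)\,\frac1M\sum_i\mathbf 1\{Q(U_0^\top X^{(i)})=a\}\,f_y(X^{(i)}).
\]
Split $f_y$ according to whether it exceeds $e^t$. The bounded part of each summand has second moment at most $e^t$, so
\[
\E\TV(\widehat P,P)\le3\delta+|\CA|\sqrt{e^t/M}\le4\delta
\]
for $M=\lceil|\CA|^2e^t/\delta^2\rceil$. With probability at least $2/3$, the distance is at most $\delta_0$. By Lemma~\ref{lem:quantize}, the known law $\widehat P$ then gives $\Phi(V_\star|U_0)$ to within $2\eps$, for all designs at once. Maximizing this estimate, with $\eps/4$ in place of $\eps$, solves \eqref{T4}.

\subsection{A Hierarchical Model}

Let $K$ be large, and set
\[
J=\lfloor\sqrt{\log K}\rfloor,\quad b=\big\lfloor K^{1/(J+1)}/\log^2K\big\rfloor,\quad n=b^J,\quad T=\lceil2\log n\rceil,\quad\beta^2=600\,b\log n.
\]
Then $b\to\infty$ and $n=K^{1-o(1)}$. The parameter is $X=(\theta,Z)\in\R\times\R^n$, and $\theta$ is the goal. We fix four smooth Lipschitz maps, independent of $K$.

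\begin{itemize}
\item A map $\psi\colon\R\to[0,1]^8$ with $\|\psi\|=1$. Each point has a neighborhood on which at most two entries are not identically zero, and each entry is nonzero with Gaussian probability at most $1/4$. To construct it, cut $\R$ into eight equiprobable intervals and rotate between consecutive basis vectors near the cuts.
\item A function $\chi\colon[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.
\item An odd function $\phi\colon\R\to[-1,1]$ equal to $\sign\theta$ for $|\theta|\ge0.01$.
\item A function $\varrho(t)\ge\max(t,1/2)$, constant near $0$ and equal to $t$ for $t\ge1$. The normalization $w\mapsto w/\varrho(\|w\|)$ takes values in the unit ball and has a dimension-free Lipschitz constant.
\end{itemize}

Consider the complete $b$-ary tree with root $o$ and leaves $1,\dots,n$. A \emph{label} of a node assigns an element of $\{1,\dots,8\}$ to each leaf below it. So a label of an internal node is a tuple of labels of its children. We define a vector $w^v(z)$, indexed by the labels of $v$, and a list $L^v(z)$ of such labels. For a leaf, $w^v=\psi(z_v)$ and $L^v=\{1,\dots,8\}$. For an internal node, take independent standard exponential variables $E^v_\lambda$ and set
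\begin{gather*}
\Psi^v=\bigotimes_{u\text{ child of }v}\frac{w^u}{\varrho(\|w^u\|)},\qquad
L^v=\{\lambda:E^v_\lambda\le4T(\Psi^v_\lambda)^2\},\\
w^v_\lambda=\chi\big(T(\Psi^v_\lambda)^2/E^v_\lambda\big),\qquad
\bar w^v_\lambda=\chi\big(2T(\Psi^v_\lambda)^2/E^v_\lambda\big).
\end{gather*}
Note that $\bar w^v_\lambda=1$ whenever $w^v_\lambda>0$, and that $\bar w^v$ vanishes outside $L^v$.

Let $\varsigma_\lambda$ be independent uniform signs, one for each label of the root. Define a map $F$ with components
\[
F_{v,\lambda}=\beta\,\bar w^v_\lambda(z)\quad(v\text{ internal}),\qquad
F_{*,\lambda}=\beta\,\varsigma_\lambda\,\phi(\theta)\,w^o_\lambda(z),
\]
and let $\CJ$ be its index set. The model is $G=\Xi F$, for one of two independent random matrices $\Xi$.

\begin{itemize}
\item For \eqref{T3}, $\Xi$ has $m=\lfloor K\rfloor$ rows and independent $\CN(0,1/m)$ entries.
\item For \eqref{T4}, the sensors are the pairs $(v,\lambda)$ and the triples $(*,\lambda,i)$ with $1\le i\le|\CJ|$. The matrix $\Xi$ places $F_{v,\lambda}$ on sensor $(v,\lambda)$ and $F_{*,\lambda}$ on sensor $(*,\lambda,i_\lambda)$, where the $i_\lambda$ are independent and uniform. We call these $|\CJ|$ sensors \emph{active}.
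\end{itemize}

\begin{lemma}\label{lem:tree}
For large $K$ and either choice of $\Xi$, we have $G\in\CG(K)$ with probability at least $0.99$. Moreover, there is a decoder $\widehat s$, depending on the model, such that $\PP(\widehat s(Y)=\sign\theta)\ge0.99$, the probability being over the model, $X$ and $\eta$.
\end{lemma}

\begin{proof}
\emph{Gradient bound.}
Fix $z$ and the exponential variables below $v$. The gradient of $w^v_\lambda$ vanishes unless $1/2\le T(\Psi^v_\lambda)^2/E^v_\lambda\le1$. This event has probability at most $2T(\Psi^v_\lambda)^2$, and on it $\|\nabla w^v_\lambda\|\le C\|\nabla\Psi^v_\lambda\|/\Psi^v_\lambda$. The same argument applies to $\bar w^v_\lambda$. The factors of $\Psi^v$ have norm at most one and depend on disjoint coordinates. Therefore
\[
\E\|\nabla w^v\|_F^2+\E\|\nabla\bar w^v\|_F^2\le CT\,\E\|\nabla\Psi^v\|_F^2\le CT\sum_{u\text{ child of }v}\E\|\nabla w^u\|_F^2.
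\]
The sum over a level of the tree is thus at most $CT$ times the sum over the level below, and the leaves contribute at most $Cn$. Also $\E\|w^o\|^2\le\E|L^o|\le4T$. Both choices of $\Xi$ preserve squared norms in expectation, so
\[
\E\|\nabla G(X)\|_F^2\le\beta^2n(CT)^{J+1}\le b^{J+1}(C\log K)^{J+2}\le K/100,
\]
where the expectation includes the model. Markov's inequality proves the first claim.

\emph{Short nonempty lists.}
Under the same conditioning, $|L^v|$ is a sum of independent Bernoulli variables with mean at most $4T$. It exceeds $8T$ with probability at most $e^{-T}$. If $\|w^u\|\ge1$ for all children $u$, then $\|\Psi^v\|=1$, and the probability that no entry of $w^v$ equals one is at most $\prod_\lambda e^{-T(\Psi^v_\lambda)^2}=e^{-T}$. By induction from the leaves, with probability at least $1-2ne^{-T}\ge1-2/n$,
\begin{equation}\label{eq:good}
|L^v|\le8T\quad\text{and}\quad\max_\lambda w^v_\lambda=1\qquad\text{for every internal node }v.
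\end{equation}

\emph{Reading the components.}
Condition on $X$ and on all variables defining $F$, and assume \eqref{eq:good}. Call $(v,\lambda)$ \emph{relevant} if $\lambda\in\prod_uL^u$, the product being over the children of $v$. Call $(*,\lambda)$ relevant if $\lambda\in L^o$. There are at most $n(8T)^b\le n^{b+1}$ relevant indices. Moreover $\|F\|^2\le8Tn\beta^2\le\lfloor K\rfloor$.

Let $\Xi_j$ be the column of $\Xi$ with index $j\in\CJ$, and set $\widehat F_j=\Xi_j^\top Y$. Then
\[
\widehat F_j-F_j=(\|\Xi_j\|^2-1)F_j+\Xi_j^\top\Big(\eta+\sum_{i\ne j}\Xi_iF_i\Big).
\]
For Gaussian $\Xi$, we have $|\|\Xi_j\|^2-1|\le1/8$ except with probability $2e^{-cm}\le2n^{-2b}$. Given such a column, the last term is a centered Gaussian of variance at most $9/4$. It exceeds $\beta/8$ in absolute value with probability at most $2e^{-\beta^2/288}\le2n^{-2b}$. For the second choice of $\Xi$, the error is standard Gaussian. In both cases, except with probability $4n^{1-b}$,
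\begin{equation}\label{eq:read}
|\widehat F_j-F_j|\le\beta/4\qquad\text{for every relevant }j.
\end{equation}

\emph{The decoder.}
Set $\widehat L^v=\{1,\dots,8\}$ at the leaves. At an internal node, set
\[
\widehat L^v=\Big\{\lambda\in\prod_{u\text{ child of }v}\widehat L^u:\ \widehat F_{v,\lambda}>\beta/2\Big\}.
\]
Under \eqref{eq:good} and \eqref{eq:read}, we have $\supp w^v\subseteq\widehat L^v\subseteq L^v$ by induction. Indeed, all tested indices are relevant. If $w^v_\lambda>0$, then $\Psi^v_\lambda>0$, so $\lambda$ is tested, and it passes because $\bar w^v_\lambda=1$. A label that passes has $\bar w^v_\lambda>0$, so it lies in $L^v$.

Choose $\lambda\in\widehat L^o$ maximizing $|\widehat F_{*,\lambda}|$, and return $\widehat s=\sign(\varsigma_\lambda\widehat F_{*,\lambda})$. If the list is empty, return $1$. When $|\theta|\ge0.01$, the maximum is at least $3\beta/4$ by \eqref{eq:good}, so the sign is correct by \eqref{eq:read}. Since $\PP(|\theta|<0.01)<0.008$, the second claim follows.
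\end{proof}

\subsection{Lower Bounds}

If $w^o_\lambda(z)\ne0$, then $\psi_{\lambda_i}(z_i)\ne0$ for every leaf $i$. This has two consequences. First, for every fixed label and every value of the exponential variables,
\begin{equation}\label{eq:rare}
\PP\big(w^o_\lambda(Z)\ne0\big)\le4^{-n}.
\end{equation}
Second, an evaluation with all derivatives involves $\varsigma_\lambda$ and $i_\lambda$ for at most $2^n$ labels, determined by the evaluation point. We may suppose that it reveals these variables, and that the exponential variables and the Gaussian matrix $\Xi$ are known in advance. After $N$ evaluations, at most $N2^n$ labels are revealed. The variables attached to the other labels remain independent and uniform.

\paragraph{Data-free sampling}
Let $\widehat\theta$ be the first coordinate of the output of a sampler with accuracy $1/4$. By Lemma~\ref{lem:tree}, $\sign\widehat\theta=\widehat s(Y)$ with probability at least $0.99-0.25-0.01$. Hence $\sign\widehat\theta=\sign\theta$ with probability at least $0.72$.

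The revealed labels are chosen independently of $X$. By \eqref{eq:rare}, they meet $\supp w^o(Z)$ with probability at most $N2^{-n}$. On the complementary event, reverse the sign of $\theta$ and of all unrevealed $\varsigma_\lambda$. This preserves the joint law, the evaluations and the data, so the algorithm matches $\sign\theta$ with conditional probability at most $1/2$. Thus $0.72\le1/2+N2^{-n}$, and $N\ge2^n/5$.

\paragraph{Sensor placement}
Ask for $|\CJ|$ sensors. The active sensors carry all the information in $Y$. By Lemma~\ref{lem:tree}, with probability at least $0.89$ the model lies in $\CG(K)$ and its decoder has error at most $0.1$. Fano's inequality then shows that the optimal EIG exceeds $0.3$. An algorithm solving \eqref{T4} with $\eps=1/10$ therefore satisfies
\[
\E\,\Phi(V_{\widehat\tau}|U_0)\ge0.89\cdot\tfrac23\cdot0.2>0.1.
\]
On the other hand, for a fixed model and a fixed set $\tau$, the Gaussian channel bound and \eqref{eq:rare} give
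\[
\Phi(V_\tau|U_0)\le I(\theta;V_\tau^\top Y|Z)\le\tfrac12\beta^24^{-n}\,\#\{\lambda:(*,\lambda,i_\lambda)\in\tau\}.
\]
For $\tau=\widehat\tau$, the revealed labels contribute at most $N2^n$ to this count. A selected sensor $(*,\lambda,i)$ with unrevealed label is active with probability $1/|\CJ|$, so these sensors contribute at most one in expectation. Hence $0.1\le\beta^2(N+1)2^{-n}$.

In both cases $\log N\ge cn=K^{1-o(1)}$. \qed

\begin{thebibliography}{99}

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart, \emph{Importance sampling: intrinsic dimension and computational cost}, Statist. Sci., 32 (2017).

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BMZ} R.~Baptista, Y.~Marzouk, and O.~Zahm, \emph{Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective}, arXiv:2207.08670, 2022.

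\bibitem{Caf} L.~A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys., 214 (2000).

\bibitem{CCGGP} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin, \emph{Approximating a finite metric by a small number of tree metrics}, in Proc. FOCS, 1998.

\bibitem{CD} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab., 28 (2018).

\bibitem{CABZ} Q.~Chen, \'E.~Arnaud, R.~Baptista, and O.~Zahm, \emph{Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis}, arXiv:2406.13425, 2024.

\bibitem{CF} J.~A. Christen and C.~Fox, \emph{Markov chain Monte Carlo using an approximation}, J. Comput. Graph. Statist., 14 (2005).

\bibitem{CM} A.~Cohen and G.~Migliorati, \emph{Optimal weighted least-squares methods}, SMAI J. Comput. Math., 3 (2017).

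\bibitem{CDW} P.~G. Constantine, E.~Dow, and Q.~Wang, \emph{Active subspace methods in theory and practice: applications to kriging surfaces}, SIAM J. Sci. Comput., 36 (2014).

\bibitem{CMMSS} T.~Cui, J.~Martin, Y.~Marzouk, A.~Solonen, and A.~Spantini, \emph{Likelihood-informed dimension reduction for nonlinear inverse problems}, Inverse Problems, 30 (2014).

\bibitem{CZ} T.~Cui and O.~Zahm, \emph{Data-free likelihood-informed dimension reduction of Bayesian inverse problems}, Inverse Problems, 37 (2021).

\bibitem{Tilt} \emph{The dimension-free query complexity of exact Gaussian tilting}, arXiv:2612.35381, 2026.

\bibitem{DVZ} M.~Doumbouya, A.~Vidard, and O.~Zahm, \emph{Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio}, arXiv:2609.32282, 2026.

\bibitem{GKR} B.~Ghazi, P.~Kamath, and P.~Raghavendra, \emph{Dimension reduction for polynomials over Gaussian space and applications}, arXiv:1708.03808, 2017.

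\bibitem{HZ} Y.~He and C.~Zhang, \emph{On the query complexity of sampling from non-log-concave distributions}, arXiv:2502.06200, 2025.

\bibitem{KORW} G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson, \emph{Spherical cubes and rounding in high dimensions}, in Proc. FOCS, 2008.

\bibitem{KR} B.~Klartag and O.~Regev, \emph{Quantum one-way communication is exponentially stronger than classical communication}, arXiv:1009.3640, 2010.

\bibitem{NW} R.~Nickl and S.~Wang, \emph{On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms}, J. Eur. Math. Soc., 26 (2024).

\bibitem{Raz} R.~Raz, \emph{A counterexample to strong parallel repetition}, SIAM J. Comput., 40 (2011).

\bibitem{Ryan} K.~J. Ryan, \emph{Estimating expected information gains for experimental designs with application to the random fatigue-limit model}, J. Comput. Graph. Statist., 12 (2003).

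\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk, \emph{Certified dimension reduction in nonlinear Bayesian inverse problems}, Math. Comp., 91 (2022).

\end{thebibliography}

\end{document}
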